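# The Total Error of Gaussian Bounds in Sequential Bayesian Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble methods for sequential Bayesian optimal experimental design (BOED) replace the expected information gain (EIG) by the upper bound obtained from a Gaussian fit of the predictive distribution. We ask how the error of this bound accumulates over adaptively chosen experiments. Suppose that all designs are linear observations, of norm at most one, of a common state that may depend nonlinearly on the parameter. Then, for every prior and every policy, the expected errors of infinitely many steps sum to at most $\frac12\log\det(I+C_0)$, where $C_0$ is the prior covariance of the state. This constant is optimal. For general models we bound the sum by an entropy integral. For forward maps of Hölder smoothness $s$ in $q$ design variables, the worst-case total error of $N$ steps is bounded if $s>q/4$ and has exact order $N^{(q-4s)/(q+2s)}$ if $s<q/4$. The posterior need not become Gaussian. In contrast, under a simple nonlinearity condition, every lower bound built from Gaussian posterior approximations has total error at least $c\log N$.

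**Key words.** optimal experimental design, expected information gain, Gaussian approximations, adaptive policies, metric entropy

**AMS subject classifications.** 62K05, 62L05, 62F15, 94A17

## 1. Introduction

When measurements are expensive, it pays to choose each experiment in the light of the data already collected. Sequential BOED does this by maximizing the EIG under the current posterior. The EIG is a nested integral and has to be recomputed at every step, so in practice a surrogate is maximized instead.

Gruhlke, Hanu, Schillings and Wacker [7] proposed a gradient-free method of this kind. A Gaussian approximation of the predictive distribution gives an upper bound on the EIG, and a Gaussian or Laplace approximation of the posterior gives a lower bound. The upper bound is optimized, and the difference of the two bounds serves as an accuracy check. Their analysis treats a single step, in linear, near-linear and small-noise regimes.

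The method, however, commits an error at every step, and each error is determined by a posterior that depends on all earlier choices. In this work we ask: *by how much can the Gaussian upper bound overestimate the information of an entire sequence of experiments?* We show that under mild conditions the answer is a constant, however long the sequence. The conditions concern the dependence of the model on the design. No regularity in the unknown parameter is required.

### 1.1. Literature overview

The variational bounds on the EIG go back to [1, 5]. Recent work on their Gaussian versions includes a moment-matched lower bound for sensor placement [12] and the certificates of Doumbouya, Vidard and Zahm [3]. The latter control the gap through Fisher information matrices, for measurements selected from a fixed data vector without feedback. For adaptive policies, the usual contrastive lower bound cannot exceed the logarithm of its sample size [6]. Paninski [14] obtains Gaussian asymptotics for information-driven design from posterior normality in regular finite-dimensional models.

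The closest results come from information theory. In continuous time, mutual information is exactly half the integrated filtering variance, with or without feedback [4, 10]. In discrete time, Guo, Shamai and Verdú [8] place it between half the summed filtering variances and half the summed prediction variances. This is our starting point, and for a single repeated design their inequalities telescope immediately. Reeves and Pfister [16] study the non-Gaussianity of the next measurement for i.i.d. signals and i.i.d. Gaussian designs. They show that its average vanishes when the dimension and the number of measurements grow proportionally. We are not aware of an earlier horizon-independent bound for general adaptive designs, or of a determination of when such a bound fails.

Our proofs also use the comparison of Gaussian mixtures by moments [18], the control of cumulative information by metric entropy [19], and the combination of Pinsker's inequality with the chain rule, as in [17].

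### 1.2. Main ideas and contributions of the paper

The Gaussian upper bound of a design, evaluated *after* that design has been measured, is on average a lower bound for the information the measurement gave. An overestimate is therefore always followed by a loss of posterior variance, and only a finite amount of variance can be lost. A second argument works scale by scale. Uncertainty of size $r$ causes an error of order $r^6$ per step and is resolved in about $r^{-2}$ steps, so each bit at scale $r$ costs $r^4$.

Our contributions are the following.

- *An optimal horizon-independent bound.* For linear observations of a common state, the total error is at most $\frac12\log\det(I+C_0)$. This is the exact worst case for every $C_0$ (Theorem 3.4).
- *The critical smoothness.* For any model, the total error is bounded by an entropy integral with a universal constant (Theorem 4.3). Matching lower bounds show that the critical Hölder exponent is $q/4$ (Theorem 4.5).
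- *Divergence for the lower bounds.* Under a nonlinearity condition, no choice of Gaussian posterior approximations has finite total error (Theorem 5.2).
- *Guarantees for design.* Maximizing the upper bound in place of the EIG incurs bounded total regret (Corollary 6.1).

Section 2 fixes the setting. Sections 3 and 4 treat the upper bound, and Section 5 the lower bounds. Section 6 draws consequences for design, Section 7 gives examples, and Section 8 concludes. The longer proofs are in Appendix A.

### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm, $D_{\rm KL}$ for the Kullback–Leibler divergence, $\mathrm{MI}$ for mutual information and $\mathrm{Ent}$ for Shannon entropy, all in nats. Total variation is normalized so that Pinsker's inequality reads $2\,\mathrm{TV}^2\le D_{\rm KL}$. For a positive semidefinite trace-class operator $C$ we set
$$\Psi(C)=\tfrac12\log\det(I+C)\le\tfrac12\operatorname{tr}C .$$
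The letters $c,K$ denote positive constants that may change between occurrences. They never depend on the horizon or the policy.

## 2. Sequential Bayesian optimal experimental design

Let the parameter space $\mathcal X$ and the design space $\mathcal D$ be standard Borel spaces, and let $u\sim\mu_0$. Let $G:\mathcal X\times\mathcal D\to\mathbb R^k$ be measurable, with $G(\cdot,p)\in L^2(\mu_0)$ for every $p$. We observe
$$y_n=G(u,p_n)+\eta_n,\qquad n\in\mathbb N, \tag{2.1}$$
where the $\eta_n\sim\mathcal N(0,I)$ are independent of each other and of $u$. A noise covariance $\Gamma$ is absorbed by passing to $\Gamma^{-1/2}G$. Time-dependent forward maps are covered by making the observation time part of the design.

Let $\mathcal F_n=\sigma(\omega,y_1,\dots,y_n)$, where $\omega$ is an independent random seed. A *policy* is any sequence of designs with $p_n$ measurable with respect to $\mathcal F_{n-1}$. The posterior $\mu_n$ is the law of $u$ given $\mathcal F_n$. It has a bounded density with respect to $\mu_0$, so second moments remain finite.

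For one step with prior $\mu$ and design $p$, we have $\mathrm{EIG}(p,\mu)=\mathrm{MI}(u;y)$. Let $V(p,\mu)=\operatorname{Cov}_\mu G(u,p)$, and let $\tilde\mu_{y|p}$ be the Gaussian with the mean and covariance of the predictive law $\mu_{y|p}$. The Gaussian upper bound is
$$U(p,\mu)=\mathbb E\log\frac{\pi_{y|u,p}(y)}{\tilde\pi_{y|p}(y)}=\Psi\big(V(p,\mu)\big).$$
Its error is
$$\Delta(p,\mu):=U(p,\mu)-\mathrm{EIG}(p,\mu)=D_{\rm KL}(\mu_{y|p}\,\|\,\tilde\mu_{y|p})=\min_{Q\text{ Gaussian}}D_{\rm KL}(\mu_{y|p}\,\|\,Q). \tag{2.2}$$
We use exact posteriors and exact moments throughout. Thus $U$ is the large-ensemble limit of the objective in [7] under exact sampling.

The *total information* and the *total error* of a policy are
$$\mathcal I_N=\sum_{n=1}^N\mathbb E\,\mathrm{EIG}(p_n,\mu_{n-1}),\qquad \mathcal E_N=\sum_{n=1}^N\mathbb E\,\Delta(p_n,\mu_{n-1}).$$
By the chain rule, $\mathcal I_N=\mathrm{MI}(u;y_1,\dots,y_N\mid\omega)$. Since $\Delta\ge0$, the sequence $\mathcal E_N$ increases to a limit $\mathcal E_\infty$.

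**Remark 2.1.** Consider the normalized innovations
$$z_n=(I+V(p_n,\mu_{n-1}))^{-1/2}\big(y_n-\mathbb E[y_n|\mathcal F_{n-1}]\big).$$
For a deterministic policy they determine the data. By (2.2) and the chain rule, $\mathcal E_\infty$ is then the divergence of the law of the whole sequence $(z_n)$ from Gaussian white noise.

**Remark 2.2.** The total error need not be finite. Let $u\sim\mathcal N(0,1)$ and $G(u,p)=\mathbf 1\{u\le p\}$. The maximizer of $U$ is the posterior median, where $G$ is a fair Bernoulli variable. Every step then has the same positive error, and $\mathcal E_N$ grows linearly.

## 3. A horizon-independent bound

We first record the one-step inequality, which follows from [8].

**Lemma 3.1.** *For every policy and every $n$,*
$$\mathbb E[U(p_n,\mu_n)\mid\mathcal F_{n-1}]\le\tfrac12\mathbb E[\operatorname{tr}V(p_n,\mu_n)\mid\mathcal F_{n-1}]\le\mathrm{EIG}(p_n,\mu_{n-1}).$$

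*Proof.* The first inequality is $\Psi\le\frac12\operatorname{tr}$. For the second, condition on $\mathcal F_{n-1}$ and put $X=G(u,p_n)$. For square-integrable $X$, the I-MMSE identity [8, Theorem 2] states that
$$\mathrm{MI}(X;X+\eta)=\tfrac12\int_0^1m(t)\,dt,\qquad m(t)=\mathbb E\big|X-\mathbb E[X\mid\sqrt tX+\eta]\big|^2 .$$
The left side is the EIG. The function $m$ is nonincreasing, and $m(1)$ is the expectation of $\operatorname{tr}V(p_n,\mu_n)$. ∎

To sum these inequalities over changing designs, we need one potential that serves all designs.

**Assumption 3.2.** There are a separable Hilbert space $\mathcal H$, a map $S\in L^2(\mu_0;\mathcal H)$ and a measurable family of linear operators $\mathcal O_p:\mathcal H\to\mathbb R^k$ such that
$$G(u,p)=\mathcal O_pS(u),\qquad\|\mathcal O_p\|\le1 .$$
We write $C_n=\operatorname{Cov}_{\mu_n}S(u)$.

Any uniform bound on $\|\mathcal O_p\|$ can be absorbed into $S$. The assumption always holds for a finite design set, with $S(u)=(G(u,p))_{p\in\mathcal D}$. By Sobolev embedding, it also holds on $\mathcal D=[0,1]^q$ if $\mathbb E\|G(u,\cdot)\|_{H^s}^2<\infty$ for some $s>q/2$.

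The next lemma is a variant of the convexity property of log-determinant differences in [2].

**Lemma 3.3.** *Let $\|\mathcal O\|\le1$ and $f(C)=\Psi(C)-\Psi(\mathcal OC\mathcal O^*)$. For positive semidefinite trace-class $C,C'$, put*
$$R=(I+C)^{-1},\qquad \widetilde R=\mathcal O^*(I+\mathcal OC\mathcal O^*)^{-1}\mathcal O .$$
*Then $0\preceq\widetilde R\preceq R$ and*
$$f(C')\le f(C)+\tfrac12\operatorname{tr}\big((R-\widetilde R)(C'-C)\big).$$

*Proof.* Let $T=(I+\mathcal OC\mathcal O^*)^{-1/2}\mathcal O(I+C)^{1/2}$. Since $\mathcal O\mathcal O^*\preceq I$, we have $TT^*\preceq I$. Hence $T^*T\preceq I$, which is equivalent to $\widetilde R\preceq R$.

Let $D=C'-C$, and let $R_t,\widetilde R_t$ be the corresponding operators for $C+tD$, $0\le t\le1$. Then
$$\tfrac{d}{dt}f(C+tD)=\tfrac12\operatorname{tr}\big((R_t-\widetilde R_t)D\big),$$
$$\tfrac{d^2}{dt^2}f(C+tD)=\tfrac12\operatorname{tr}(\widetilde R_tD\widetilde R_tD)-\tfrac12\operatorname{tr}(R_tDR_tD).$$
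Both $D\widetilde R_tD$ and $DR_tD$ are positive semidefinite. Therefore
$$\operatorname{tr}(\widetilde R_tD\widetilde R_tD)\le\operatorname{tr}(R_tD\widetilde R_tD)\le\operatorname{tr}(R_tDR_tD).$$
So $t\mapsto f(C+tD)$ is concave and lies below its tangent at $0$. ∎

**Theorem 3.4.** *Let Assumption 3.2 hold. For every policy and every $N$,*
$$\sum_{n=1}^N\mathbb E\,U(p_n,\mu_n)\;\le\;\mathcal I_N\;\le\;\sum_{n=1}^N\mathbb E\,U(p_n,\mu_{n-1}), \tag{3.1}$$
*and the two sums differ by at most $\Psi(C_0)$. In particular,*
$$\mathcal E_\infty\le\tfrac12\log\det(I+C_0). \tag{3.2}$$
*For each $C_0$, the right side of (3.2) is the supremum of $\mathcal E_\infty$ over all policies and all models with state covariance $C_0$.*

*Proof.* Lemma 3.1 and (2.2) give (3.1). All terms below are integrable, because $\mathbb E\operatorname{tr}C_n\le\operatorname{tr}C_0$.

Apply Lemma 3.3 with $\mathcal O=\mathcal O_{p_n}$, $C=C_{n-1}$ and $C'=C_n$. The operator $R-\widetilde R$ is positive semidefinite, bounded by $I$, and $\mathcal F_{n-1}$-measurable. The law of total covariance gives $\mathbb E[C_n|\mathcal F_{n-1}]\preceq C_{n-1}$. The trace term therefore has nonpositive expectation. Since $\Psi(\mathcal O_pC_n\mathcal O_p^*)=U(p,\mu_n)$, we obtain
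$$\mathbb E\,U(p_n,\mu_{n-1})-\mathbb E\,U(p_n,\mu_n)\le\mathbb E\,\Psi(C_{n-1})-\mathbb E\,\Psi(C_n).$$
Summing over $n$ bounds the width of (3.1), and (3.2) follows.

For optimality, let $(\lambda_i,e_i)$ be the eigenpairs of $C_0$. Take $S=\sum_i\sqrt{\lambda_i}\,\xi_ie_i$, where the $\xi_i$ are independent Bernoulli$(w)$ variables standardized to mean zero and variance one. Observe $\langle e_n,S\rangle$ at step $n$. The upper bound at this step is $\frac12\log(1+\lambda_n)$. The EIG is at most $\mathrm{Ent}(\xi_n)$, which tends to $0$ as $w\to0$. Let first $w\to0$, and then let $N$ increase to the rank of $C_0$. ∎

**Remark 3.5.** Both sides of (3.1) involve only predictive covariances, so they need no gradients, densities or normalization constants. One may also replace $U$ by $\frac12\operatorname{tr}V$ on both sides. Lemma 3.1 and the law of total covariance then give a bracket of width at most $\frac12\operatorname{tr}C_0$. Each of its terms can be estimated without bias from two fresh posterior samples.

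## 4. An entropy bound and the critical smoothness

Theorem 3.4 requires more than $q/2$ derivatives in the design. We now show that, on the Hölder scale, the true threshold is half of this. The gain comes from the cancellation of the first two moments. Put $\psi(r)=\min(r^6,r^2)$.

**Lemma 4.1.** *For every $x\in\mathbb R^k$,*
$$\Delta(p,\mu)\le128\,\mathbb E_\mu\,\psi(|G(u,p)-x|).$$

*Proof.* See Appendix A.1. ∎

Following [15], let $H(r)$ be the infimum of $\mathrm{Ent}(W(u))$, for $u\sim\mu_0$, over all measurable maps $W:\mathcal X\to\mathbb N$ such that
$$W(v)=W(v')\quad\Longrightarrow\quad\sup_{p\in\mathcal D}|G(v,p)-G(v',p)|\le r. \tag{4.1}$$
We set $H(r)=\infty$ if there is no such map. Given $\mathcal F_{n-1}$, let $u_n'$ be an independent copy of $u$, and set
$$Z_n=|G(u,p_n)-G(u_n',p_n)|.$$
The next lemma limits how often any policy can find uncertainty of a given size.

**Lemma 4.2.** *For every policy and every $r>0$,*
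$$\sum_{n\ge1}\mathbb P(Z_n>3r)\le\frac{18\,H(r)}{\min(r^2,1)}.$$

*Proof.* Fix $W$ satisfying (4.1). Given $\mathcal F_{n-1}$, let $P$ be the law of $y_n$, and let $P_i$ be its law given also $W(u)=i$.

Suppose $Z_n>3r$. The values of $G(\cdot,p_n)$ on the cells of $u$ and $u_n'$ lie in two balls of radius $r$, which are separated by a slab of width $r$. Testing with the half-space bounded by the middle of the slab gives
$$\mathrm{TV}(P_{W(u)},P_{W(u_n')})\ge\mathbb P(|\xi|\le r/2)\ge\tfrac13\min(r,1),\qquad\xi\sim\mathcal N(0,1).$$
The triangle inequality and Pinsker's inequality yield
$$\tfrac19\min(r^2,1)\,\mathbb P(Z_n>3r)\le4\,\mathbb E\,\mathrm{TV}(P_{W(u)},P)^2\le2\,\mathrm{MI}(W(u);y_n\mid\mathcal F_{n-1}).$$
By the chain rule, these mutual informations sum to at most $\mathrm{Ent}(W(u))$. ∎

**Theorem 4.3.** *There is a universal constant $K$ such that, for every model (2.1), every policy, every $N$ and every $\delta\ge0$,*
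$$\mathcal E_N\le K\Big(N\delta^6+\int_\delta^\infty\min(r^3,r)\,H(r)\,dr\Big).$$
*In particular, $\mathcal E_\infty\le K\int_0^\infty\min(r^3,r)H(r)\,dr$.*

*Proof.* Apply Lemma 4.1 with $x=G(u_n',p_n)$ and average. Since $\psi(3r)\le3^6\psi(r)$,
$$\mathbb E\,\Delta(p_n,\mu_{n-1})\le K\,\mathbb E\,\psi(Z_n/3)\le K\Big(\delta^6+\int_\delta^\infty\psi'(r)\,\mathbb P(Z_n>3r)\,dr\Big).$$
Now sum over $n$, apply Lemma 4.2, and use $\psi'(r)/\min(r^2,1)\le6\min(r^3,r)$. ∎

Let $\mathcal D=[0,1]^q$, $s>0$ and $\ell=\lceil s\rceil-1$. We write $C^s$ for the functions with bounded derivatives up to order $\ell$ whose derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell\in(0,1]$. The first consequence allows unbounded forward maps, as needed for Gaussian priors.

**Corollary 4.4.** *If $\mathbb E\|G(u,\cdot)\|_{C^s}^4<\infty$ for some $s>q/4$, then $\mathcal E_\infty$ is bounded uniformly over all policies.*

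*Proof.* See Appendix A.2. ∎

The exponent $q/4$ is sharp, and Theorem 4.3 also gives the correct growth below it.

**Theorem 4.5.** *Let $k=1$. Let $\mathcal E_N^{s,q}$ be the supremum of $\mathcal E_N$ over all priors, all policies and all forward maps with $\sup_u\|G(u,\cdot)\|_{C^s}\le1$. As $N\to\infty$,*
$$\mathcal E_N^{s,q}\asymp\begin{cases}1,& s>q/4,\\ \log N,& s=q/4\notin\mathbb N,\\ N^{(q-4s)/(q+2s)},& s<q/4,\end{cases}$$
*with constants depending only on $s$ and $q$.*

*Proof.* See Appendix A.3. ∎

For example, Lipschitz dependence on up to three design variables guarantees finite total error. With five variables, the error can grow like $N^{1/7}$. When $s=q/4$ is an integer, we prove only the upper bound $O(\log N)$.

## 5. Gaussian lower bounds

Let $\mathcal X=\mathbb R^d$, and let $\tilde\mu_n$ be any nondegenerate Gaussian measure determined by $\mathcal F_n$. This covers both posterior approximations in [7]: the conditional of the joint Gaussian fit, and the parametrized Laplace approximation. The associated lower bound $\mathbb E\log(\tilde\pi_n(u)/\pi_{n-1}(u))$ falls short of the expected EIG of step $n$ by $\mathbb E\,D_{\rm KL}(\mu_n\|\tilde\mu_n)$.

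**Assumption 5.1.** The prior is a nondegenerate Gaussian. There are an open ball $B$, a unit vector $h$ and $b>0$ such that $G(\cdot,p)\in C^3(B)$, the derivatives in $u$ of orders one to three are bounded on $B\times\mathcal D$, and
$$\langle\partial_hG(u,p),\partial_h^2G(u,p)\rangle\ge b\qquad\text{on }B\times\mathcal D .$$

**Theorem 5.2.** *Let Assumption 5.1 hold. There are $c>0$ and $n_0$ such that, for every policy and every choice of the $\tilde\mu_n$,*
$$\mathbb E\,D_{\rm KL}(\mu_n\,\|\,\tilde\mu_n)\ge c/n\qquad(n\ge n_0).$$
*Hence the total error of the lower bound grows at least like $\log N$.*

*Proof.* See Appendix A.4. ∎

The order $1/n$ is the one suggested by classical posterior expansions [9]. The theorem makes it uniform over adaptive policies and Gaussian approximations. The lower bound pays again at every step for the skewness accumulated in the posterior. The upper bound sees that skewness only through the noise of one further measurement.

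## 6. Consequences for the design algorithm

Let $\mathcal E^*$ be the supremum of $\mathcal E_\infty$ over all policies, and suppose it is finite, as in Theorem 3.4 or Corollary 4.4. The rule in [7] aims to maximize $U$. We allow deterministic optimization errors $\gamma_n\ge0$:
$$U(p_n,\mu_{n-1})\ge\sup_pU(p,\mu_{n-1})-\gamma_n. \tag{6.1}$$

**Corollary 6.1.** *Under (6.1),*
$$\sum_{n\ge1}\mathbb E\Big[\sup_p\mathrm{EIG}(p,\mu_{n-1})-\mathrm{EIG}(p_n,\mu_{n-1})\Big]\le\mathcal E^*+\sum_{n\ge1}\gamma_n .$$
*Moreover, if $\mathcal I^*$ is the EIG of any fixed batch of $N$ designs, then*
$$\mathcal I_N\ge(1-e^{-1})\,\mathcal I^*-\mathcal E^*-\sum_{n\le N}\gamma_n .$$

*Proof.* By (2.2) and (6.1),
$$\sup_p\mathrm{EIG}(p,\mu_{n-1})\le\mathrm{EIG}(p_n,\mu_{n-1})+\Delta(p_n,\mu_{n-1})+\gamma_n .$$
This proves the first claim.

For the second we follow the greedy argument of [13]. Put $a_n=\mathcal I_n+\mathcal E_n+\sum_{i\le n}\gamma_i$, which we may assume finite. Let $y^*$ be the data of the batch $p_1^*,\dots,p_N^*$, generated with fresh noise. Its components are independent given $u$, so
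$$\mathcal I^*\le\mathcal I_{n-1}+\mathrm{MI}(u;y^*\mid\mathcal F_{n-1})\le\mathcal I_{n-1}+\sum_{j=1}^N\mathbb E\,\mathrm{EIG}(p_j^*,\mu_{n-1})\le a_{n-1}+N(a_n-a_{n-1}).$$
Thus $\mathcal I^*-a_n\le(1-1/N)(\mathcal I^*-a_{n-1})$, and $a_N\ge(1-e^{-1})\mathcal I^*$. ∎

**Remark 6.2.** The same constant applies to non-myopic design. A policy that maximizes $\sum_{n\le N}\mathbb E\,U(p_n,\mu_{n-1})=\mathcal I_N+\mathcal E_N$ has total information within $\mathcal E^*$ of the optimal adaptive policy, for every $N$.

## 7. Examples

We give three examples of increasing complexity. The second and third are test problems of [7].

### 7.1. Linear model with a non-Gaussian prior

Let $\mathcal D=\mathbb N$ and $G(u,i)=\delta_iu_i$, with $0<\delta_i\le1$ and independent $u_i\sim\text{Bernoulli}(1/4)$. Recording the bits with $\delta_i>r$ shows that $H(r)\le\#\{i:\delta_i>r\}$. Theorem 4.3 and Lemma A.1 below then give
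$$\mathcal E^*\asymp\sum_i\delta_i^4$$
with universal constants. So the weight $r^3$ in the entropy integral is correct at every scale below one.

### 7.2. Near-linear example

Let $u\sim\mathcal N(2,1)$ and $G(u,p)=A(p)u+u^2$, with $A(p)=3-2(p-1)^2$ on $[0,2]$. Assumption 3.2 holds with
$$S(u)=\sqrt2\,(3u,u^2),\qquad\mathcal O_p=\tfrac1{\sqrt2}\big(A(p)/3,\,1\big),\qquad C_0=\begin{pmatrix}18&24\\24&36\end{pmatrix}.$$
Every policy therefore has $\mathcal E_\infty\le\frac12\log127<2.43$.

Assumption 5.1 holds with $B=(0,1)$, so the Gaussian and Laplace lower bounds have total error at least $c\log N$. The data of any policy can be simulated from $N$ observations of $S(u)$ with standard Gaussian noise. Hence $\mathcal I_N\le\Psi(NC_0)=O(\log N)$. The lower bounds thus miss at least a fixed fraction of the total information. Asymptotically, they account for all of the summed difference between the upper and lower bounds.

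### 7.3. 1D heat equation

Let $w_u$ solve
$$\partial_tw-\partial_x(\kappa(x,u)\,\partial_xw)=\rho(x)\qquad\text{on }(0,T)\times(0,1),$$
with zero initial and boundary values and $\rho\in L^2$. Here $\log\kappa(x,u)=c_0\sum_{j\le d}j^{-2}\cos(j\pi x)\,u_j$, with i.i.d. Gaussian $u_j$. A design consists of a source amplitude in $[0,1]$, a time $t\le T$ and $k$ sensor positions. The noise variance is $\sigma^2$.

The function $\partial_tw_u$ solves the homogeneous equation with initial value $\rho$. Its energy identity gives
$$\|\partial_x\partial_tw_u\|_{L^2}^2\le\frac{\|\rho\|_{L^2}^2}{2\min_x\kappa(x,u)}.$$
Since $w_u(t,x)=\int_0^t\int_0^x\partial_x\partial_tw_u$, Assumption 3.2 holds with $S(u)=\sigma^{-1}\sqrt{kT}\,\partial_x\partial_tw_u$. Therefore
$$\mathcal E_\infty\le\frac{kT\|\rho\|_{L^2}^2}{4\sigma^2}\;\mathbb E\exp\Big(|c_0|\sum_{j\ge1}j^{-2}|u_j|\Big)<\infty .$$
This bound is independent of the parameter dimension $d$ and of the number of measurements.

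## 8. Conclusions

The Gaussian upper bound can be far from the EIG in a single step. Its total error is nevertheless finite for every policy, provided the model depends on the design with enough regularity. This includes multimodal, non-identifiable and infinite-dimensional problems. Gaussian lower bounds do not share this property, and (3.1) provides a replacement whose total error is bounded.

Our constants are worst-case and do not vanish for linear Gaussian models. We have not analyzed the effect of a finite ensemble on the choice of design, or the bias of gradient-free samplers. The case $s=q/4\in\mathbb N$ of Theorem 4.5 also remains open.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

*Step 1: small signals.* Let $X$ be centered, with $|X|\le1$, covariance $V$ and $v=\operatorname{tr}V\le1/4$. Let $Y\sim\mathcal N(0,V)$. Denote by $f,g,\varphi$ the densities of $X+\eta$, $Y+\eta$ and $\eta$. Since $g/\varphi\ge\det(I+V)^{-1/2}\ge e^{-1/8}$,
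$$D_{\rm KL}(f\|g)\le\int\frac{(f-g)^2}{g}\le e^{1/8}\int\frac{(f-g)^2}{\varphi}.$$
We expand the exponential in the identity $\int\varphi(y-a)\varphi(y-a')\varphi(y)^{-1}dy=e^{\langle a,a'\rangle}$. This is justified by $\mathbb Ee^{|Y|^2}<\infty$, and gives
$$\int\frac{(f-g)^2}{\varphi}=\sum_{j\ge3}\frac{\|\mathbb EX^{\otimes j}-\mathbb EY^{\otimes j}\|^2}{j!}.$$
The terms with $j\le2$ vanish because these moments agree.

For $j\ge3$ we have $\|\mathbb EX^{\otimes j}\|^2\le\mathbb E|X|^6$. The odd moments of $Y$ vanish. For even $j$, Minkowski's inequality gives $\mathbb E|Y|^j\le(j-1)!!\,v^{j/2}$, so $\|\mathbb EY^{\otimes j}\|^2\le j!\,v^j$. Using $v^3\le\mathbb E|X|^6$, the series is at most
$$2(e-\tfrac52)\,\mathbb E|X|^6+\frac{2v^4}{1-v^2}\le\mathbb E|X|^6 .$$
Hence $D_{\rm KL}(f\|g)\le2\,\mathbb E|X|^6$.

*Step 2: truncation.* Let $X=G(u,p)-x$. Let $m_1,V_1$ be the mean and covariance of $X$ given $|X|\le\frac12$, both taken as zero if this event is null. Then $|m_1|\le\frac12$ and $\operatorname{tr}V_1\le\frac14$. Put $Q=\mathcal N(m_1,I+V_1)$. For $|a|>\frac12$,
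$$D_{\rm KL}(\mathcal N(a,I)\|Q)\le\tfrac12\big(\operatorname{tr}V_1+|a-m_1|^2\big)\le3|a|^2\le48\,\psi(|a|).$$
On the event $|X|\le\frac12$, apply Step 1 to $X-m_1$. Centering increases the sixth moment by a factor of at most $2^6$. By (2.2) and convexity of the divergence,
$$\Delta(p,\mu)\le128\,\mathbb E\big[|X|^6;\,|X|\le\tfrac12\big]+48\,\mathbb E\big[\psi(|X|);\,|X|>\tfrac12\big]\le128\,\mathbb E\,\psi(|X|).\qquad∎$$

### A.2. Proof of Corollary 4.4

Put $\beta=q/s$. By the theorem of Kolmogorov and Tikhomirov [11], the ball of radius $\Lambda$ in $C^s$ can be partitioned into at most $\exp(K(\Lambda/r)^\beta)$ sets of diameter at most $r$ in the supremum norm.

Let $\Lambda(u)=\|G(u,\cdot)\|_{C^s}$. Set $J=0$ if $\Lambda(u)\le r/2$, and otherwise define $J\ge1$ by $2^{J-2}r<\Lambda(u)\le2^{J-1}r$. Let $W$ record $J$ and, if $J\ge1$, the cell of $G(u,\cdot)$ in the ball of radius $2^{J-1}r$. Then (4.1) holds. With $P_j=\mathbb P(J=j)$ and $-P_0\log P_0\le1-P_0$,
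$$H(r)\le\sum_{j\ge1}P_j\log\frac e{P_j}+K\sum_{j\ge1}2^{j\beta}P_j\le K\sum_{j\ge1}\big(P_j^{3/4}+2^{j\beta}P_j\big).$$
Markov's inequality gives $P_j\le\min\{1,K(2^jr)^{-4}\}$. Since $\beta<4$, it follows that $H(r)\le Kr^{-\beta}$ for $r\le1$ and $H(r)\le Kr^{-3}$ for $r\ge1$. The integral in Theorem 4.3 is therefore finite. ∎

### A.3. Proof of Theorem 4.5

Write $M_3(p,\mu)$ for the third central moment of $G(u,p)$ under $\mu$.

**Lemma A.1.** *Let $k=1$. The following hold with a universal $c>0$.*

1. *If $|G(\cdot,p)|\le1$, then $\Delta(p,\mu)\ge c\,M_3(p,\mu)^2$.*
2. *Let $G(u,p)=\delta u$, with $u\sim\mathrm{Bernoulli}(1/4)$ and $0<\delta\le1$. After $t\le\delta^{-2}/3$ measurements at $p$, we have $\mathbb E\,M_3(p,\mu_t)\ge\frac3{64}\delta^3$. Consequently, the first $\lfloor\delta^{-2}/3\rfloor+1$ measurements have total error at least $c\delta^4$.*

*Proof.* (1) Let $f$ be the predictive density, $m$ its mean and $g$ its Gaussian fit. Then $M_3=\int(y-m)^3(f-g)\,dy$. By the Cauchy–Schwarz inequality,
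$$M_3^2\le2\int(y-m)^6(f+g)\,dy\;\int(\sqrt f-\sqrt g)^2\,dy\le K\,D_{\rm KL}(f\|g).$$

(2) Let $w_t=\mu_t(\{1\})$, so that $\mathbb Ew_t=1/4$. By Pinsker's inequality,
$$2\operatorname{Var}w_t\le\mathcal I_t\le\tfrac12\log\big(1+\tfrac3{16}t\delta^2\big)\le\tfrac1{32}.$$
We have $M_3=\delta^3\theta(w_t)$ with $\theta(w)=w(1-w)(1-2w)$. Since $\theta(1/4)=3/32$ and $\theta''\ge-6$ on $[0,1]$,
$$\mathbb E\,\theta(w_t)\ge\tfrac3{32}-3\operatorname{Var}w_t\ge\tfrac3{64}.$$
The last claim follows from (1) and Jensen's inequality. ∎

*Upper bounds.* The covering estimate in A.2 gives $H(r)\le Kr^{-q/s}$, and $H(r)=0$ for $r\ge2$. Apply Theorem 4.3 with $\delta=0$ if $s>q/4$, and with $\delta=N^{-s/(q+2s)}$ otherwise.

*The models.* Fix $\phi\in C_c^\infty((0,1)^q)$ equal to $1$ at the center of the cube. For a dyadic cube $Q$ of level $j$, that is, of side $2^{-j}$, let $p_Q$ be its center and $\phi_Q$ the copy of $\phi$ rescaled to $Q$. Put $\delta_Q=a2^{-js}$ and
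$$G(u,p)=\sum_{Q\in\mathcal Q}\delta_Q\,u_Q\,\phi_Q(p),\qquad u_Q\sim\text{Bernoulli}(1/4)\text{ independent}.$$
The family $\mathcal Q$ consists either of all cubes of level $L$ or, when $s\notin\mathbb N$, of all cubes of levels $0,\dots,L$.

The bumps of one level have disjoint supports. So the sum $g_j$ over level $j$ satisfies $\|\partial^\alpha g_j\|_\infty\le Ka2^{j(|\alpha|-s)}$ for $|\alpha|\le\ell+1$. For $|\alpha|=\ell$ this gives
$$|\partial^\alpha g_j(p)-\partial^\alpha g_j(p')|\le Ka\,2^{-j(s-\ell)}\min(1,2^j|p-p'|).$$
Each such term is at most $Ka|p-p'|^{s-\ell}$. If $s-\ell<1$, the same holds for their sum over $j$. Hence $\|G(u,\cdot)\|_{C^s}\le1$ for a small $a\le1$ independent of $L$.

*Lower bounds for $s\ne q/4$.* Use the single level $L$, with $\delta=a2^{-Ls}$. Measure each center $\lfloor\delta^{-2}/3\rfloor+1$ times. Since $G(u,p_Q)=\delta u_Q$, these are independent copies of the experiment in Lemma A.1. They take $N_L\asymp2^{L(q+2s)}$ steps and have total error at least $c\,2^{L(q-4s)}$. Choose the largest $L$ with $N_L\le N$ if $s<q/4$, and $L=0$ if $s>q/4$.

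*Lower bound for $s=q/4\notin\mathbb N$.* Use levels $0,\dots,L$, and again put $\delta=a2^{-Ls}$. Order the cubes by nondecreasing level. In this order, measure each center in a block of $T=\lceil\delta^{-3}\rceil$ steps.

The center $p_Q$ is a vertex of every finer dyadic grid, so all later bumps vanish there. Thus $G(u,p_Q)$ equals $\delta_Qu_Q$ plus a function of the earlier bits $u_{<Q}$. Decode the bits successively by thresholding the block averages. All decisions are correct unless the average noise of some block has modulus at least $\delta/2$. This has probability at most
$$\varepsilon_L=2|\mathcal Q|\,e^{-1/(8\delta)}=o(\delta^3)\qquad(L\to\infty).$$

Let $\mu$ be the posterior after $t\le\delta_Q^{-2}/3$ steps of block $Q$. Let $\mu^*$ be $\mu$ conditioned on the true value of $u_{<Q}$, and let $u'$ be an independent draw from $\mu$. Each of $u_{<Q}$ and $u'_{<Q}$ differs from the decoded value with probability at most $\varepsilon_L$. Therefore
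$$\mathbb E\,\mathrm{TV}(\mu,\mu^*)=\mathbb P(u'_{<Q}\ne u_{<Q})\le2\varepsilon_L .$$
Given $u_{<Q}$, the earlier blocks carry no information about $u_Q$. The current block is then a translate of the experiment in Lemma A.1(2). Moreover, $M_3$ is Lipschitz in total variation, being a polynomial in three moments of a variable bounded by one. For large $L$ we obtain
$$\mathbb E\,M_3(p_Q,\mu)\ge\tfrac3{64}\delta_Q^3-K\varepsilon_L\ge\tfrac1{32}\delta_Q^3 .$$
By Lemma A.1(1) and Jensen's inequality, block $Q$ contributes at least $c\,\delta_Q^4$. Since $q=4s$, each level contributes at least $ca^4$. The total error is thus at least $cL$ after $|\mathcal Q|T\le K2^{L(q+3s)}$ steps, which gives the order $\log N$. ∎

### A.4. Proof of Theorem 5.2

We may fix the seed. Let $\varrho(u,\mathbf y)$ be the joint density of $u$ and $\mathbf y=(y_1,\dots,y_n)$, and put $g(u,\mathbf y)=\log(\pi_n(u)/\tilde\pi_n(u))$. Since $\int\pi_ne^{-g}\,du=1$ and $x+e^{-x}-1\ge\frac13\min(x^2,1)$,
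$$\mathbb E\,D_{\rm KL}(\mu_n\|\tilde\mu_n)\ge\tfrac13\iint\varrho\,\min(g^2,1)\,du\,d\mathbf y. \tag{A.1}$$

Let $\varepsilon=n^{-1/2}$, and let $B'$ be the ball concentric with $B$ of half its radius. For $v\in B'$ put $v_j=v+j\varepsilon h$, $j=0,\dots,3$. These points lie in $B$ for large $n$. Define $D_i(t)=G(v+th,p_i)-G(v,p_i)$. When the data are generated with $u=v$, the log-likelihood ratio of $v_j$ to $v$ is
$$\lambda_j=\sum_{i=1}^n\Big(\langle\eta_i,D_i(j\varepsilon)\rangle-\tfrac12|D_i(j\varepsilon)|^2\Big).$$
The $D_i$ are predictable and $|D_i(j\varepsilon)|\le K\varepsilon$, so $\mathbb E|\lambda_j|\le K$.

As a function of $u$, $g$ is the log-likelihood plus a quadratic polynomial. A third difference removes the polynomial:
$$\Lambda:=g(v_3,\mathbf y)-3g(v_2,\mathbf y)+3g(v_1,\mathbf y)-g(v_0,\mathbf y)=\lambda_3-3\lambda_2+3\lambda_1 .$$
A third difference with step $\varepsilon$ is $\varepsilon^3$ times an average of the third derivative. For $0\le t\le3\varepsilon$ and large $n$,
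$$\big(\tfrac12|D_i|^2\big)'''=3\langle D_i',D_i''\rangle+\langle D_i,D_i'''\rangle\ge3b-K\varepsilon\ge2b .$$
The squared terms therefore contribute at most $-2bn\varepsilon^3=-2b\varepsilon$ to $\Lambda$. The noise terms form a martingale of variance at most $Kn\varepsilon^6=K\varepsilon^4$. By the inequalities of Chebyshev and Markov, there is a constant $K'$ such that, for large $n$, the event
$$|\Lambda|\ge b\varepsilon,\qquad\min_j\lambda_j\ge-K'$$
has probability at least $\frac12$ given $u=v$. This is uniform in $v\in B'$ and in the policy.

On this event, $|g(v_j,\mathbf y)|\ge b\varepsilon/8$ for some $j$, and $\varrho(v_j,\mathbf y)\ge c\,\varrho(v,\mathbf y)$ for all $j$. Substitute $u=v_j$ in (A.1) and add the four resulting inequalities:
$$4\,\mathbb E\,D_{\rm KL}(\mu_n\|\tilde\mu_n)\ge\tfrac13\int_{B'}\!\int\sum_{j=0}^3\varrho(v_j,\mathbf y)\min\big(g(v_j,\mathbf y)^2,1\big)\,d\mathbf y\,dv\ge c\,\varepsilon^2\mu_0(B').\qquad∎$$
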